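\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Gradient Flow Tracking Beyond the Stability Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether gradient descent (GD) with predetermined long steps can still follow the gradient flow of a smooth convex function. With $p=\log_2(1+\sqrt2)$, we prove that $\Theta\bigl(\eps^{-1}[\log T+(\eps T)^{1/p}]\bigr)$ steps are necessary and sufficient to reproduce the flow at time $T$ to relative accuracy $\eps$. At fixed accuracy this is of order $T^{0.786\ldots}$, whereas stepsizes within the classical stability limit need $\Omega(T)$ steps. One infinite schedule attains the bound for all $T$ and keeps every iterate close to the flow. The lower bound allows a known horizon and negative stepsizes. The same formula is the optimal cost of reaching objective error $1/T$ while preserving, to accuracy $\eps$, the minimizer that the flow selects.
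\end{abstract}

\tableofcontents

\section{Introduction}

\textbf{Gradient descent (GD)} is the explicit Euler method for gradient flow:
\[
 x_{k+1}=x_k-h_k\nabla f(x_k),
 \qquad\qquad
 \dot X(t)=-\nabla f(X(t)),\quad X(0)=x_1 .
\]
Here $f:\R^d\to\R$ is convex and $1$-smooth, and the schedule $H=(h_1,\ldots,h_n)\in\R^n$ is chosen before $f$.\footnote{For $L$-smooth functions, measure stepsizes and times in units of $1/L$.} The classical comparison between the two requires $0\le h_k\le2$. Stepsize-based acceleration breaks this limit by an unbounded factor. This paper determines how fast GD can run while remaining an approximation of the flow.

To make the question precise, let $\Lambda(x)$ be the minimizer to which the flow started at $x$ converges. We measure the \emph{objective error}, the \emph{tracking error} at time $T$, and the \emph{bias} of $H$ by
\begin{gather*}
 R_n(H):=\sup\frac{f(x_{n+1})-f(x^\star)}{\frac12\norm{x_1-x^\star}^2},
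 \qquad
 E_n(H,T):=\sup\frac{\norm{x_{n+1}-X(T)}}{\norm{x_1-x^\star}},\\
 B_n(H):=\sup\frac{\norm{\Lambda(x_{n+1})-\Lambda(x_1)}}{\norm{x_1-x^\star}}.
\end{gather*}
Each supremum runs over all dimensions, all convex $1$-smooth $f$, all minimizers $x^\star$, and all $x_1\ne x^\star$. The map $\Lambda$ is nonexpansive and constant along flow lines, so
\begin{equation}\label{eq:BE}
 B_n(H)\le E_n(H,T)\qquad\text{for every }T\ge0.
\end{equation}
For an infinite schedule, $H_n$ denotes the first $n$ steps. Throughout,
\[
 \rho:=1+\sqrt2,\qquad p:=\log_2\rho\approx1.2716,\qquad P_k:=h_1+\cdots+h_k .
\]

The objective error is now well understood. Silver schedules achieve $R_n=O(n^{-p})$~\cite{AP25}, and no real schedule improves on this order~\cite{JH26}. Ye and Liu~\cite{YL26a} showed that a single infinite schedule cannot attain this rate at every horizon.

Our starting point is the treatment of negative stepsizes in~\cite[Appendix~D]{YL26a}, where $P_k$ acts as a clock. A signed schedule is replaced there by the nonnegative schedule whose partial sums are the running maxima of $P_k$. On the hard function, the two trajectories meet whenever their clocks agree. Moreover, the resulting Huber bound $R_n(H)\ge(1+2\max_kP_k)^{-1}$ is the error of the gradient flow on the same Huber function at time $\max_k P_k$. Can this clock be the time of the flow on \emph{every} smooth convex function, even when $P_n/n\to\infty$? The silver schedules themselves do not have this property: their bias is at least $\sqrt2-1$ (Remark~\ref{rem:silver-bias}).

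\subsection{Contribution}

We answer the question affirmatively and find the optimal cost. For $T\ge2$, set
\[
 N(T,\eps):=\frac{\log T+(\eps T)^{1/p}}{\eps}.
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every $\eps\in(0,1]$, some infinite positive schedule satisfies
\[
 E_n(H_n,P_n)\le\eps\qquad\text{for all }n\ge1,
\]
and has $P_n\ge T$ whenever $T\ge2$ and $n\ge C\,N(T,\eps)$. On every instance, its iterates converge to a minimizer within distance $\eps\norm{x_1-x^\star}$ of $\Lambda(x_1)$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $T\ge8$ and $0<\eps\le1/40$. Each of the following numbers is $\Theta(N(T,\eps))$, with absolute constants:
\begin{enumerate}[label=\textup{(\alph*)}]
 \item the least $n$ for which some $H\in\R^n$ has $E_n(H,T)\le\eps$;
 \item the least $n$ for which some $H\in\R^n$ has $R_n(H)\le1/T$ and $B_n(H)\le\eps$.
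\end{enumerate}
\end{theorem}

These theorems have three consequences.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
 \item On a suitable fixed mesh, Euler's method integrates every convex $1$-smooth gradient flow with a number of steps sublinear in $T$. The bound is dimension-free and requires no higher derivatives.
 \item The separation between anytime and non-anytime rates in~\cite{YL26a} does not occur for trajectories. Following the whole flow without knowing $T$ costs only a constant factor more than approximating the single point $X(T)$.
 \item Preserving the minimizer selected by the flow has a sharp price. By part~(b), for $n\ge C\eps^{-1}\log(1/\eps)$ with $C$ large enough,
 \[
  \inf\{R_n(H):H\in\R^n,\ B_n(H)\le\eps\}=\Theta\bigl(\eps^{1-p}n^{-p}\bigr).
 \]
 This exceeds the unconstrained optimum $\Theta(n^{-p})$ by the factor $\eps^{1-p}$.
\end{enumerate}

Our main technical result is a speed limit for silver blocks. Although a long step can amplify the gradient, the iterate reached after clock time $s$ is always within distance $s\norm{\nabla f(x)}$ of the initial point $x$ of the block. We use this to show that the \emph{squared} tracking errors of successive blocks telescope. For the lower bound, we construct functions on which discretization errors cannot be undone by steps of either sign. We combine them with a counting theorem of Jeong and Hong~\cite{JH26}, quoted as Fact~\ref{fact:count}. Theorem~\ref{thm:upper} does not depend on that result.

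Section~\ref{sec:overview} states four lemmas and deduces Theorem~\ref{thm:upper}, and Section~\ref{sec:proofs} proves the lemmas. Section~\ref{sec:lower} establishes Theorem~\ref{thm:sharp} using the hard functions of Appendix~\ref{app:hard}.

\subsection{Related Work}

\paragraph{Silver schedules and their concatenations.}
The silver schedule is due to Altschuler and Parrilo~\cite{AP25}. General rules for joining schedules were developed in~\cite{GSW,ZJ}. Our Lemma~\ref{lem:evi} is the certificate behind these works, written for an arbitrary comparison point, and we include a short proof. Zhang, Lee, Du and Chen~\cite{ZLDC25} used silver blocks of slowly growing length to obtain the anytime objective rate $O(n^{-2p/(1+p)})$. We borrow that design with a different growth rule. These guarantees concern objective values and gradient norms, and do not locate the iterates relative to the flow.

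\paragraph{Lower bounds for GD.}
The anytime bound of~\cite{TFZH26} and the non-anytime bound of~\cite{MC26} were improved in~\cite{YL26a,JCY26}. Ye and Liu~\cite{YL26b} then identified both optimal exponents for nonnegative schedules. Jeong and Hong~\cite{JH26} obtained the non-anytime bound up to a constant for all real schedules. Our one-dimensional instance is a one-sided version of the overshoot examples in~\cite{KS24,TFZH26}, and we handle signs through the running maxima of~\cite{YL26a}.

\paragraph{Discretizing gradient flows.}
For the \emph{implicit} Euler method, optimal error estimates without higher regularity were proved by Rulla~\cite{Rul96} and by Nochetto, Savar\'e and Verdi~\cite{NSV00}. Lemma~\ref{lem:block} adapts the energy comparison of~\cite{NSV00}. Among explicit methods, super-time-stepping~\cite{AAG96} and fast explicit diffusion~\cite{WGSB16} use cycles of long Euler steps whose stability is established for linear problems. Stabilized Runge--Kutta and multistep integrators are related to acceleration in~\cite{EVVZ21,SRBA17}, and contractivity of Runge--Kutta methods on convex gradient systems is studied in~\cite{SZ20}. We know of no earlier error bound, valid for all smooth convex functions, for Euler's method with unbounded average stepsize.

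\section{Technique overview}\label{sec:overview}

We use the following standard properties of convex gradient flows~\cite{Bre73,Bru75}. The distance between two flow lines is nonincreasing, and so is the gradient norm along a flow line. If $f$ has a minimizer, every flow line in $\R^d$ converges to one. If $f$ is $\mu$-strongly convex, then $\norm{X(t)-x^\star}\le e^{-\mu t}\norm{x_1-x^\star}$.

The \emph{silver blocks} are
\[
 \pi_0:=\emptyset,\qquad \pi_{m+1}:=(\pi_m,\ 1+\rho^{m-1},\ \pi_m).
\]
The \emph{duration} of a list of steps is their sum. Since $\rho=2+\rho^{-1}$, the block $\pi_m$ has $2^m-1$ steps and duration $\rho^m-1$.

The usual error analysis of Euler's method adds up local errors and relies on nonexpansiveness of the update. Silver blocks are not nonexpansive. For example, if a univariate $f$ has curvature $1$ near the $k$th iterate and is affine near the others, the block map has derivative $1-h_k$. We therefore compare a single discrete trajectory directly with the flow.

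\paragraph{An inequality at every comparison point.}
For $x\in\R^d$, write
\[
 g_x:=\nabla f(x),\qquad x^+:=x-g_x,\qquad f^+(x):=f(x)-\tfrac12\norm{g_x}^2 .
\]

\begin{lemma}\label{lem:evi}
Suppose $\pi_m$ takes $x$ to $y$, and let $S=\rho^m-1$. For every $u\in\R^d$,
\begin{equation}\label{eq:evi}
 \norm{y-u^+}^2+2S\bigl(f^+(y)-f^+(u)\bigr)+S(S+2)\norm{g_y}^2\le\norm{x-u^+}^2 .
\end{equation}
\end{lemma}

Taking $u=x^\star$ gives the silver rate. Letting $u$ vary gives an affine minorant of $f$ with slope $(x-y)/S$, so the block resembles one implicit step of size $S$.

\paragraph{A speed limit.}
To show that this minorant is nearly tight, we must control how far the block travels.

\begin{lemma}\label{lem:speed}
Suppose a prefix of $\pi_m$ with duration $s$ takes $x$ to $x'$. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
 \item $\norm{x'-u^+}\le\norm{x-u^+}+s\norm{g_u}$ for every $u\in\R^d$;
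 \item $\norm{x'-x}\le s\norm{g_x}$;
 \item if the prefix is all of $\pi_m$, then $\norm{g_{x'}}\le\norm{g_x}$.
\end{enumerate}
\end{lemma}

Part~(i) is the strengthening that makes the induction work. The constant $1$ in part~(ii) is what produces a telescoping difference in the next lemma.

\paragraph{Comparing a block with the flow.}
From now on, a \emph{block} is either $\pi_m$ with $m\ge1$ or a single step of size in $(0,1]$.

\begin{lemma}\label{lem:block}
Suppose a block of duration $S$ takes $x$ to $y$. Then $\norm{g_y}\le\norm{g_x}$. Moreover, for every flow line $Z$ and every minimizer $x^\star$,
\begin{gather}
 \norm{y-Z(S)}^2\le\norm{x-Z(0)}^2+2S^2\bigl(\norm{g_x}^2-\norm{g_y}^2\bigr),\label{eq:compare}\\
 \norm{y-x^\star}^2+2S\bigl(f(y)-f(x^\star)\bigr)\le\norm{x-x^\star}^2,\label{eq:distance}\\
 f(y)+(S+1)\norm{g_y}^2\le f(x)+\norm{g_x}^2 .\label{eq:descent}
\end{gather}
\end{lemma}

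Now run blocks of durations $S_1,S_2,\ldots$ in succession. Let $y_0=x_1$, let $y_j$ be the iterate after $j$ blocks, and set
\[
 t_j:=S_1+\cdots+S_j,\qquad \tau_j:=1+t_j,\qquad
 G_j:=\norm{\nabla f(y_j)},\qquad e_j:=\norm{y_j-X(t_j)} .
\]
Summing \eqref{eq:compare} gives
\begin{equation}\label{eq:endpoints}
 e_J^2\le2\sum_{j=1}^JS_j^2\,(G_{j-1}^2-G_j^2).
\end{equation}
The flow line started at $y_J$ has speed at most $G_J$ and stays within $e_J$ of $X(t_J+\cdot)$. Hence
\begin{equation}\label{eq:shift}
 \norm{y_J-X(t_J+s)}\le e_J+sG_J\qquad(s\ge0).
\end{equation}
Together with Lemma~\ref{lem:speed}(ii), which is trivial for a single step, this yields
\begin{equation}\label{eq:inside}
 \norm{x_{n+1}-X(P_n)}\le e_J+2S_{J+1}G_J\qquad\text{whenever }t_J\le P_n\le t_{J+1}.
\end{equation}

\begin{remark}
If one silver block of duration $S$ is repeated forever, \eqref{eq:endpoints} becomes $e_J^2\le2S^2(G_0^2-G_J^2)$. By \eqref{eq:inside} and Cauchy--Schwarz,
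\[
 \sup_{n\ge1}\norm{x_{n+1}-X(P_n)}\le\sqrt6\,S\,\norm{\nabla f(x_1)} .
\]
Thus fewer than $(S+1)^{1/p}$ explicit steps per period give a first-order error bound of the kind known for implicit Euler with stepsize $S$, uniformly in time.
\end{remark}

\paragraph{Letting the blocks grow.}
The gradient decays along the trajectory, which permits durations proportional to the elapsed time. The next estimate shows that the errors from different time scales have a bounded sum of squares.

\begin{lemma}\label{lem:weighted}
Let $D=\norm{x_1-x^\star}$, and suppose $S_j\le\tau_{j-1}$ for all $j$. For every $J\ge0$,
\[
 f(y_J)-f(x^\star)\le\frac{7D^2}{2\tau_J},
 \qquad
 \tau_J^2G_J^2+\sum_{j=1}^J\tau_{j-1}^2(G_{j-1}^2-G_j^2)\le12D^2 .
\]
\end{lemma}

\paragraph{Completing the proof of Theorem~\ref{thm:upper}.}
Put $\theta:=\eps/9$. If $\theta\tau_{j-1}<\sqrt2$, let block $j$ be the single step $\min\{1,\theta\tau_{j-1}\}$. Otherwise, let it be the longest silver block of duration at most $\theta\tau_{j-1}$. Because $\rho^{m+1}-1\le4(\rho^m-1)$ for $m\ge1$,
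\begin{equation}\label{eq:grading}
 \tfrac14\theta\tau_{j-1}\le S_j\le\theta\tau_{j-1}.
\end{equation}
Let $\Sigma_J$ be the sum over $j$ in Lemma~\ref{lem:weighted}. Its terms are nonnegative, so \eqref{eq:endpoints} and Cauchy--Schwarz give
\begin{equation}\label{eq:accuracy}
 e_J+2S_{J+1}G_J\le\theta\bigl(\sqrt{2\Sigma_J}+2\tau_JG_J\bigr)\le\theta\sqrt{6\cdot12}\,D\le\eps D .
\end{equation}
By \eqref{eq:inside}, $E_n(H_n,P_n)\le\eps$ for every $n$.

Next we count steps. A block of duration $S$ has at most $(1+S)^{1/p}\le1+S^{1/p}$ steps. By \eqref{eq:grading}, at most $1+4/\theta\le5/\theta$ blocks have $\tau_{j-1}\in[2^i,2^{i+1})$. For $T\ge2$, the blocks with $t_{j-1}\le T$ therefore contain at most
\begin{equation}\label{eq:count}
 \frac5\theta\sum_{i=0}^{\lfloor\log_2(1+T)\rfloor}\Bigl(1+(2^{i+1}\theta)^{1/p}\Bigr)\le C\,N(T,\eps)
\end{equation}
steps. After these blocks the clock exceeds $T$.

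Finally, by \eqref{eq:distance}, the distance from $y_j$ to each minimizer is nonincreasing. Since $G_j\to0$, the bounded sequence $(y_j)$ has a cluster point $x_\infty$ that is a minimizer, and hence $y_j\to x_\infty$. Lemma~\ref{lem:speed}(i) with $u=x_\infty$ shows that the iterates inside block $j+1$ are no farther from $x_\infty$ than $y_j$ is. Thus $x_n\to x_\infty$. Passing to the limit in the tracking bound gives $\norm{x_\infty-\Lambda(x_1)}\le\eps D$. \qed

\section{Proof of the Anytime Upper Bound}\label{sec:proofs}

We now prove the four lemmas of Section~\ref{sec:overview}. Every convex $1$-smooth function satisfies $f(u)\ge f(x)+\ip{g_x}{u-x}+\frac12\norm{g_u-g_x}^2$~\cite[Theorem~2.1.5]{Nes04}. In our notation, this reads
\begin{equation}\label{eq:interp}
 f^+(u)\ge f^+(x)+\ip{g_x}{u^+-x^+}.
\end{equation}
Exchanging $x$ and $u$ and adding gives cocoercivity:
\begin{equation}\label{eq:coco}
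 \ip{g_x-g_u}{x^+-u^+}\ge0 .
\end{equation}
In both inductions below, we split the run of $\pi_{m+1}$ as
\[
 x\ \xrightarrow{\ \pi_m\ }\ y\ \xrightarrow{\ h\ }\ y'\ \xrightarrow{\ \pi_m\ }\ z
\]
and write
\[
 a:=\rho^m,\qquad S:=a-1,\qquad \xi:=a/\rho,\qquad h:=1+\xi .
\]
Then $y'=y^+-\xi g_y$, $\rho a=2a+\xi$, and $\xi^2+2a\xi=a^2$.

\subsection{An inequality at every comparison point}

\begin{proof}[Proof of Lemma~\ref{lem:evi}]
The case $m=0$ is trivial. Assume \eqref{eq:evi} for $\pi_m$, and note that $S(S+2)=a^2-1$. By \eqref{eq:interp},
\[
 \ip{g_y}{y-u^+}\ge\norm{g_y}^2+f^+(y)-f^+(u).
\]
The middle step therefore satisfies
\[
 \norm{y'-u^+}^2+2h\bigl(f^+(y)-f^+(u)\bigr)\le\norm{y-u^+}^2+(\xi^2-1)\norm{g_y}^2 .
\]
Add \eqref{eq:evi} for the two copies of $\pi_m$. With $\Delta:=f^+(y)-f^+(z)$, we get
\begin{multline*}
 \norm{z-u^+}^2+2(\rho a-1)\bigl(f^+(z)-f^+(u)\bigr)+(a^2-1)\norm{g_z}^2\\
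 +(a+\xi)\bigl[2\Delta+(a-\xi)\norm{g_y}^2\bigr]\le\norm{x-u^+}^2 .
\end{multline*}
Since $(\rho a)^2-a^2=(a+\xi)(3a+\xi)$, the claim for $\pi_{m+1}$ follows from
\begin{equation}\label{eq:glue}
 2\Delta+(a-\xi)\norm{g_y}^2\ge(3a+\xi)\norm{g_z}^2 .
\end{equation}

To prove \eqref{eq:glue}, put $w:=y^+-z^+$. By \eqref{eq:interp}, $\ip{g_z}{w}\le\Delta\le\ip{g_y}{w}$. Apply \eqref{eq:evi} to the second copy of $\pi_m$ with $u=y$. Using $z-y^+=g_z-w$, we obtain
\[
 \norm w^2+a^2\norm{g_z}^2\le2a\Delta+\xi^2\norm{g_y}^2 .
\]
The choice $u=z$ instead gives
\[
 a^2\norm{g_z}^2\le\norm{w-\xi g_y}^2\le\norm w^2-2\xi\Delta+\xi^2\norm{g_y}^2 .
\]
Their sum is $2a^2\norm{g_z}^2\le2(a-\xi)\Delta+2\xi^2\norm{g_y}^2$. The identity $\xi^2+2a\xi=a^2$ implies $2\xi^2=(a-\xi)^2$ and $2a^2=(a-\xi)(3a+\xi)$. Dividing by $a-\xi>0$ proves \eqref{eq:glue}.
\end{proof}

\subsection{A speed limit}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
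We first derive a consequence of Lemma~\ref{lem:evi}. By \eqref{eq:interp},
\[
 f^+(y)-f^+(u)\ge\ip{g_u}{y-u^+}-\ip{g_u}{g_y}
 \ge\ip{g_u}{y-u^+}-\tfrac12\bigl(\norm{g_u}^2+\norm{g_y}^2\bigr).
\]
Substituting in \eqref{eq:evi} and completing the square gives
\begin{equation}\label{eq:moving}
 \norm{y-u^++Sg_u}^2+S(S+1)\bigl(\norm{g_y}^2-\norm{g_u}^2\bigr)\le\norm{x-u^+}^2 .
\end{equation}

At each level $m$, part~(ii) implies part~(iii). This is trivial for $m=0$. For $m\ge1$, take $u=x$ in \eqref{eq:moving}. The right-hand side is $\norm{g_x}^2$, while (ii) gives
\[
 \norm{y-x^++Sg_x}=\norm{y-x+(S+1)g_x}\ge\norm{g_x}.
\]
Hence $\norm{g_y}\le\norm{g_x}$.

We prove (i) and (ii) by induction, starting from the trivial case $m=0$. Assume them for $\pi_m$. Prefixes of $\pi_{m+1}$ that stop before the middle step are already covered. Any other prefix reaches $x'$ from $y'$ through a prefix of $\pi_m$ of some duration $s'$, so $s=S+h+s'$. Part~(i) for the second copy, with $u=y$, gives $\norm{x'-y^+}\le(\xi+s')\norm{g_y}$. Consequently,
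\begin{equation}\label{eq:second-half}
 \norm{x'-y}\le(h+s')\norm{g_y}.
\end{equation}
Since $\norm{y-x}\le S\norm{g_x}$ and $\norm{g_y}\le\norm{g_x}$, this proves (ii) for $\pi_{m+1}$.

For (i), fix $u$ and set $r:=\norm{x-u^+}$, $\gamma:=\norm{g_u}$ and $G:=\norm{g_y}$.

\paragraph{Case 1: $G\le\gamma$.}
Part~(i) for the first copy gives $\norm{y-u^+}\le r+S\gamma$. Adding \eqref{eq:second-half} yields $\norm{x'-u^+}\le r+s\gamma$.

\paragraph{Case 2: $G>\gamma$.}
By part~(i) for the second copy, it suffices to show
\begin{equation}\label{eq:after-long}
 \norm{y'-u^+}\le r+(S+h)\gamma .
\end{equation}

Suppose first that $m=0$, so $y=x$, $S=0$ and $h=\sqrt2$. By \eqref{eq:coco}, the map $x\mapsto x-2g_x$ is nonexpansive. Therefore
\[
 \norm{x-2g_x-u^+}\le\norm{x-u}+\gamma\le r+2\gamma .
\]
As $y'=(1-h/2)x+(h/2)(x-2g_x)$, convexity of the norm gives \eqref{eq:after-long}.

Now let $m\ge1$. Then $h=1+\rho^{m-1}\le\rho^m=S+1$. By \eqref{eq:coco},
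\[
 \ip{g_y-g_u}{y-u^+}\ge\ip{g_y-g_u}{g_y}\ge\tfrac12(G^2-\gamma^2).
\]
It follows that
\begin{align*}
 \norm{y'-u^+}^2
 &=\norm{y-u^+-hg_u}^2-2h\ip{g_y-g_u}{y-u^+}+h^2(G^2-\gamma^2)\\
 &\le\norm{y-u^+-hg_u}^2+h(h-1)(G^2-\gamma^2).
\end{align*}
Let $\zeta:=\norm{y-u^++Sg_u}$. Since $0\le h(h-1)\le S(S+1)$, inequality \eqref{eq:moving} gives
\[
 0\le h(h-1)(G^2-\gamma^2)\le r^2-\zeta^2.
\]
In particular $\zeta\le r$, and so
\[
 \norm{y'-u^+}^2\le\bigl(\zeta+(S+h)\gamma\bigr)^2+r^2-\zeta^2\le\bigl(r+(S+h)\gamma\bigr)^2 .
\]
This proves \eqref{eq:after-long} and closes the induction.
\end{proof}

\subsection{Comparing a block with the flow}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $v:=(x-y)/S$, and let $\bar x(t):=x-tv$ be the chord from $x$ to $y$. Suppose $\ell$ is an affine function with slope $v$ and $\ell\le f$. Then
\[
 \frac12\frac{d}{dt}\norm{\bar x-Z}^2=\ip{\nabla f(Z)-v}{\bar x-Z}
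 \le(f-\ell)(\bar x)-(f-\ell)(Z)\le(f-\ell)(\bar x).
\]
Integrating over $[0,S]$ and using convexity of $f-\ell$ along the chord, we find
\begin{equation}\label{eq:chord}
 \norm{y-Z(S)}^2-\norm{x-Z(0)}^2\le S\,\Gamma,
 \qquad
 \Gamma:=(f-\ell)(x)+(f-\ell)(y)\ge0 .
\end{equation}
We choose $\ell$ according to the type of block.

\paragraph{Case 1: a silver block.}
The bound $\norm{g_y}\le\norm{g_x}$ is Lemma~\ref{lem:speed}(iii), and \eqref{eq:distance} follows from \eqref{eq:evi} with $u=x^\star$. For general $u$, we have
\[
 \norm{y-u^+}^2-\norm{x-u^+}^2=2S\Bigl\langle v,\ u-g_u-\frac{x+y}2\Bigr\rangle .
\]
Divide \eqref{eq:evi} by $2S$ and use $\frac12\norm{g_u}^2-\ip{v}{g_u}\ge-\frac12\norm v^2$. This gives
\[
 f(u)\ge\ell(u):=f(y)+\frac{S+1}2\norm{g_y}^2-\frac12\norm v^2+\Bigl\langle v,\ u-\frac{x+y}2\Bigr\rangle .
\]
For this minorant,
\[
 \Gamma=f(x)-f(y)+\norm v^2-(S+1)\norm{g_y}^2 .
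\]
Lemma~\ref{lem:speed}(ii) says that $\norm v\le\norm{g_x}$, so $\Gamma\ge0$ implies \eqref{eq:descent}. It also gives $f(x)-f(y)\le S\ip{g_x}{v}\le S\norm{g_x}^2$. Therefore
\[
 \Gamma\le(S+1)\bigl(\norm{g_x}^2-\norm{g_y}^2\bigr).
\]
Since $S+1\le2S$, \eqref{eq:chord} proves \eqref{eq:compare}.

\paragraph{Case 2: one step of size $S\le1$.}
Here $v=g_x$. Set $q:=\ip{g_x-g_y}{g_x}$. By \eqref{eq:coco}, $\norm{g_x-g_y}^2\le Sq\le q$. Hence
\[
 \norm{g_x}^2-\norm{g_y}^2=2q-\norm{g_x-g_y}^2\ge q\ge0,
 \qquad
 \ip{g_x-g_y}{g_y}=q-\norm{g_x-g_y}^2\ge0 .
\]
Convexity gives $f(x)-f(y)\ge S\ip{g_x}{g_y}\ge S\norm{g_y}^2$, which implies \eqref{eq:descent}. Take $\ell$ to be the tangent of $f$ at $x$. Then $\Gamma=f(y)-f(x)+S\norm{g_x}^2\le Sq$, and \eqref{eq:chord} proves \eqref{eq:compare}. Finally, \eqref{eq:distance} follows from
\[
 \norm{y-x^\star}^2\le\norm{x-x^\star}^2-2S\bigl(f(x)-f(x^\star)\bigr)+S^2\norm{g_x}^2
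\]
and the descent inequality $f(y)\le f(x)-\frac S2\norm{g_x}^2$.
\end{proof}

\subsection{Letting the blocks grow}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
Put $V_j:=f(y_j)-f(x^\star)+G_j^2$. Smoothness gives $G_0\le D$ and $V_0\le\frac32D^2$. Inequality \eqref{eq:descent} says $V_{j-1}-V_j\ge S_jG_j^2$, so $\sum_jS_jG_j^2\le\frac32D^2$. Summing \eqref{eq:distance} gives $\sum_jS_j(f(y_j)-f(x^\star))\le\frac12D^2$. Thus $\sum_jS_jV_j\le2D^2$. Also,
\[
 \tau_jV_j-\tau_{j-1}V_{j-1}=S_jV_j-\tau_{j-1}(V_{j-1}-V_j)\le S_jV_j-\tau_{j-1}S_jG_j^2 .
\]
Summing over $j$ yields
\[
 \tau_JV_J+\sum_{j=1}^J\tau_{j-1}S_jG_j^2\le\tfrac72D^2,
\]
which contains the first claim. The hypothesis $S_j\le\tau_{j-1}$ implies $\tau_j^2-\tau_{j-1}^2\le3\tau_{j-1}S_j$. Summation by parts then gives
\[
 \tau_J^2G_J^2+\sum_{j=1}^J\tau_{j-1}^2(G_{j-1}^2-G_j^2)
 =G_0^2+\sum_{j=1}^J(\tau_j^2-\tau_{j-1}^2)G_j^2
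 \le D^2+\tfrac{21}2D^2\le12D^2 .\qedhere
\]
\end{proof}

\section{Matching Lower Bound}\label{sec:lower}

Fix $H\in\R^n$. As in~\cite[Appendix~D]{YL26a}, define the running maxima of the clock and their increments by
\[
 M_k:=\max_{0\le j\le k}P_j,\qquad \hat h_k:=M_k-M_{k-1},\qquad P_0=M_0=0 .
\]
If $\hat h_k>0$, then $P_k=M_k$ and $h_k\ge\hat h_k$.

A small bias restricts these increments in two ways. The first limits a single overshoot. The second limits the accumulated error along a curved flow line, and is effective even for steps much smaller than $1$.

\begin{lemma}\label{lem:overshoot}
If $B_n(H)\le\eps$, then $\hat h_k\le1+\eps(1+M_{k-1})$ for $1\le k\le n$.
\end{lemma}

\begin{lemma}\label{lem:squares}
If $B_n(H)\le\eps\le1/40$, then for every $t\ge2$,
\[
 \sum_{k:\,M_k\le t}\hat h_k^{\,2}\le1536\,\eps t^2 .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:hard}.

\begin{remark}\label{rem:silver-bias}
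The middle step of $\pi_{m+1}$ has $\hat h_k=1+\rho^{m-1}$ and $1+M_{k-1}=\rho^m$. By Lemma~\ref{lem:overshoot}, every nonempty silver block has bias at least $1/\rho=\sqrt2-1$.
\end{remark}

Call $H$ \emph{$\kappa$-contracting} if $\sup\norm{x_{n+1}-x^\star}/\norm{x_1-x^\star}<1$, where the supremum is over all dimensions, all $1$-smooth and $1/\kappa$-strongly convex $f$, and all $x_1\ne x^\star$. We use the following result without proof.

\begin{fact}[{Jeong and Hong~\cite[Theorem~2.2]{JH26}}]\label{fact:count}
There is an absolute constant $C_0$ such that, for every $\kappa>1$, every $n\ge1$ and every $\kappa$-contracting $H\in\R^n$,
\[
 \#\{k:h_k\ge A\}\le C_0\,nA^{-1/p}\qquad(0<A\le\kappa).
\]
\end{fact}

\begin{proposition}\label{prop:lower}
Let $\kappa\ge2$ and $0<\eps\le1/40$. If $H\in\R^n$ is $\kappa$-contracting, $M_n\ge\kappa$ and $B_n(H)\le\eps$, then $n\ge c\,N(\kappa,\eps)$ for an absolute constant $c>0$.
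\end{proposition}

\begin{proof}
We bound the two terms of $N(\kappa,\eps)$ separately.

\paragraph{Step 1. The logarithmic term.}
For $2\le t\le\kappa$, let $K_t:=\{k:t/4<M_k\le t\}$. Let $l$ be the last index with $M_l\le t$. If $l=n$, then $M_l=t$. Otherwise, Lemma~\ref{lem:overshoot} gives
\[
 M_l>t-\hat h_{l+1}\ge t-1-\eps(1+t)\ge3t/8 .
\]
In either case $\sum_{k\in K_t}\hat h_k\ge M_l-t/4\ge t/8$. By Cauchy--Schwarz and Lemma~\ref{lem:squares},
\[
 |K_t|\ge\frac{(t/8)^2}{1536\,\eps t^2}\ge\frac{10^{-5}}{\eps}.
\]
The sets $K_t$ with $t=2\cdot4^i\le\kappa$, $i\ge0$, are disjoint, and there are at least $\frac13\log\kappa$ of them. Hence $n\ge c_1\eps^{-1}\log\kappa$.

\paragraph{Step 2. The silver term.}
If $\eps\kappa<1$, then $(\eps\kappa)^{1/p}\le2\log\kappa$ and Step~1 suffices. Otherwise, put $A:=1+\eps(1+\kappa)$, so that $A\le3\eps\kappa\le\kappa$. Let $m$ be the first index with $M_m\ge\kappa$. Lemma~\ref{lem:overshoot} gives $\hat h_k\le A$ for $k\le m$. Since $h_k\ge\hat h_k$ whenever $\hat h_k>0$, Fact~\ref{fact:count} implies
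\[
 \kappa\le\sum_{k=1}^m\hat h_k
 \le\int_0^A\#\{k:h_k\ge s\}\,ds
 \le\frac{C_0\,n}{1-1/p}\,(3\eps\kappa)^{1-1/p}.
\]
Thus $n\ge c_2\eps^{-1}(\eps\kappa)^{1/p}$. Averaging this bound with that of Step~1 proves the proposition.
\end{proof}

\paragraph{Completing the proof of Theorem~\ref{thm:sharp}.}
For the lower bounds, put $\kappa:=T/4\ge2$. We have $N(\kappa,\eps)\ge\frac14N(T,\eps)$, so it is enough to check the hypotheses of Proposition~\ref{prop:lower}.

In part~(a), $B_n(H)\le\eps$ by \eqref{eq:BE}. On $1/\kappa$-strongly convex functions,
\[
 \norm{x_{n+1}-x^\star}\le(e^{-4}+\eps)\norm{x_1-x^\star},
\]
so $H$ is $\kappa$-contracting. Suppose that $M_n<T/4$. Take the one-sided Huber function \eqref{eq:huber} with $\delta=1/(1+T)$, $x_1=1$ and $x^\star=0$. The iterates, and the flow up to time $T$, remain in its affine region $[\delta,\infty)$. Hence $x_{n+1}-X(T)=\delta(T-P_n)\ge2/3>\eps$, a contradiction.

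In part~(b), the bound $R_n(H)\ge(1+2M_n)^{-1}$, valid for all real schedules~\cite[Lemma~D.1(ii)]{YL26a}, gives $M_n\ge(T-1)/2\ge\kappa$. On $1/\kappa$-strongly convex functions,
\[
 \norm{x_{n+1}-x^\star}^2\le2\kappa\bigl(f(x_{n+1})-f(x^\star)\bigr)\le\tfrac14\norm{x_1-x^\star}^2 ,
\]
so $H$ is again $\kappa$-contracting.

For the upper bounds, we stop the schedule of Theorem~\ref{thm:upper} at the end of a block. In part~(a), stop at the last $J$ with $t_J\le T$. Then $\norm{y_J-X(T)}\le\eps D$ by \eqref{eq:shift} and \eqref{eq:accuracy}. In part~(b), stop at the first $J$ with $t_J>7T$. Lemma~\ref{lem:weighted} gives $R_n\le7/\tau_J\le1/T$, and \eqref{eq:BE} gives $B_n\le\eps$. In both cases, \eqref{eq:count} bounds the number of steps by $O(N(T,\eps))$. \qed

\section{Concluding Remarks}

Suitably graded silver blocks make GD an accurate discretization of gradient flow whose clock grows like $\eps^{p-1}n^p$ for large $n$. No predetermined real schedule improves on this by more than a constant factor.

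This is consistent with the anytime barrier for objective values. By Lemmas~\ref{lem:speed} and~\ref{lem:weighted} and smoothness, the normalized objective error inside a block of duration $S$ that starts at time $t\ge1$ is $O(1/t+S^2/t^2)$. Tracking permits $S$ of order $\eps t$, while keeping this bound at $O(1/t)$ requires $S=O(\sqrt t)$. The latter choice leads to the known anytime exponent $2p/(1+p)$ of~\cite{ZLDC25,YL26b}.

Our lower bound covers only predetermined Euler steps. We do not know the optimal tracking cost for random or adaptive stepsizes, or for first-order methods with memory. It would also be useful to know whether the speed limit of Lemma~\ref{lem:speed} has an analogue for projected steps, which could extend the results to constrained flows.

\section*{AI Disclosure}
This paper was written by Claude, an AI model. The proofs use no computer calculations and have not been independently refereed.

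\appendix
\section{Hard Functions with Irreversible Errors}\label{app:hard}

On a convex quadratic, $\Lambda$ is the orthogonal projection onto the set of minimizers, and every GD step preserves it. Bounding the bias from below therefore requires nonquadratic functions.

\subsection{Proof of Lemma~\ref{lem:overshoot}}

For $\delta>0$, define the one-sided Huber function by
\begin{equation}\label{eq:huber}
 f(0)=0,\qquad f'(x)=\min\{\max\{x,0\},\delta\}.
\end{equation}
It is convex and $1$-smooth, and its minimizers form the half-line $(-\infty,0]$.

We may assume $\hat h_k>1$. Take $\delta=1/(1+M_{k-1})$, $x_1=1$ and $x^\star=0$. By induction,
\[
 x_j=1-\delta P_{j-1}\ge1-\delta M_{k-1}=\delta\qquad(1\le j\le k).
\]
Since $P_k=M_{k-1}+\hat h_k$, we get $x_{k+1}=-\delta(\hat h_k-1)$. This point is a minimizer, so neither the later steps nor the flow move it. As $\Lambda(x_1)=0$, it follows that $\delta(\hat h_k-1)\le B_n(H)\le\eps$. \qed

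\subsection{Proof of Lemma~\ref{lem:squares}}

We construct a planar flow with a \emph{convex} conserved quantity. An Euler step moves along a tangent to a level curve of this quantity. It therefore cannot decrease the quantity, whatever the sign of the stepsize.

\paragraph{Step 1. The function and its conserved quantity.}
Fix $t\ge2$. For $(\alpha,\beta)\in\R^2$, let
\[
 \varphi(\alpha,\beta):=\alpha+\log(1+e^\beta),\qquad f:=\psi\circ\varphi,
\]
where $\psi(0)=0$ and $\psi'(z)=\min\{\max\{z,0\}/4,\ 1/t\}$. The function $f$ is convex because $\varphi$ is convex and $\psi$ is convex and nondecreasing. With $\sigma(\beta):=1/(1+e^{-\beta})$,
\[
 \nabla f=\psi'(\varphi)\,\bigl(1,\sigma(\beta)\bigr).
\]
Since $\norm{\nabla\varphi}^2\le2$ and $0\le\sigma'\le\frac14$, this gradient is Lipschitz with constant at most $\frac12+\frac1{4t}<1$. The minimizers are the points with $\varphi\le0$. Take $x_1=(3,0)$ and $x^\star=(-1,0)$, so $\norm{x_1-x^\star}=4$. Define
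\[
 I(\alpha,\beta):=\alpha-\beta+e^{-\beta}-4 .
\]
This function is convex, $I(x_1)=0$, and $\nabla I=(1,-1/\sigma(\beta))$ is orthogonal to $\nabla f$ everywhere. Hence $I$ is constant along flow lines, and
\begin{equation}\label{eq:monotone}
 0=I(x_1)\le I(x_2)\le\cdots\le I(x_{n+1})=I(\Lambda(x_{n+1})).
\end{equation}

\paragraph{Step 2. A small bias bounds the total increase.}
Write $\Lambda(x_1)=(\bar\alpha,\bar\beta)$. Along the flow from $x_1$, the coordinate $\beta$ is nonincreasing. Also $\varphi$ stays nonnegative, because points with $\varphi\le0$ are stationary. Thus $\bar\beta\le0$ and $\bar\alpha\ge-\log2>-1$. From $I(\bar\alpha,\bar\beta)=0$ we get $e^{-\bar\beta}-\bar\beta\le5$, and so $\bar\beta>-3/2$.

By hypothesis, $\Lambda(x_{n+1})$ is within $4\eps\le1/10$ of $\Lambda(x_1)$. Both points therefore lie in the half-plane $\beta\ge-2$, on which $\norm{\nabla I}\le9$. Consequently,
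\begin{equation}\label{eq:total}
 I(x_{n+1})\le36\eps\le1 .
\end{equation}

\paragraph{Step 3. Each new maximum of the clock contributes.}
Write $x_j=(\alpha_j,\beta_j)$, and fix $k$ with $\hat h_k>0$ and $M_k\le t$. Whenever $\alpha\ge2$, we have $\varphi\ge2\ge4/t$ and hence $\psi'(\varphi)=1/t$. Induction therefore gives
\[
 \alpha_{j+1}=3-P_j/t\ge2\qquad(0\le j\le k).
\]
Since $P_k=M_k>0$, we have $\alpha_{k+1}\in[2,3]$. By \eqref{eq:monotone} and \eqref{eq:total},
\[
 e^{-\beta_{k+1}}-\beta_{k+1}=4-\alpha_{k+1}+I(x_{k+1})\in[1,3],
\]
which forces $\beta_{k+1}\in[-1,0]$.

Let $s:=\beta_k-\beta_{k+1}=h_k\sigma(\beta_k)/t$. As $h_k\ge\hat h_k>0$, we have $\beta_k\ge-1$ and $\sigma(\beta_k)\ge1/4$. Thus $s\ge s_0:=\hat h_k/(4t)$, and $s_0\le1/4$. Using $\alpha_k-\alpha_{k+1}=s(1+e^{-\beta_k})$, we compute
\[
 I(x_{k+1})-I(x_k)=e^{-\beta_{k+1}}\bigl(1-(1+s)e^{-s}\bigr)
 \ge\int_0^{s_0}re^{-r}\,dr\ge\frac38s_0^2=\frac{3\hat h_k^{\,2}}{128\,t^2}.
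\]
All other increments of $I$ are nonnegative by \eqref{eq:monotone}. Summing over $k$ and applying \eqref{eq:total} gives
\[
 \sum_{k:\,M_k\le t}\hat h_k^{\,2}\le\frac{128}{3}\cdot36\,\eps t^2=1536\,\eps t^2 ,
\]
as claimed. \qed

\end{document}
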